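# A Square-Root Law for Sequential Machine Unlearning in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** After every deletion, a certified unlearning method must release a model that is distributed almost like a noisy retrained model. When the dimension $p$ is proportional to the sample size $n$, the known guarantee for long deletion sequences spends at least one Newton step per deletion. Up to logarithms, this is the cost of retraining. We show that almost all of these steps can be skipped. With noise $\sigma$ per coordinate, $T\le c'n$ online deletions can be pointwise certified with $\widetilde O(\min\{T,\sqrt T/\sigma\})$ gradients and Hessian-vector products *in total*. This is optimal up to logarithms, even if a full retraining counts as one operation. Over a linear horizon and with vanishing risk degradation, the amortized work falls from $\widetilde O(n^2)$ to $\widetilde O(n^{3/2})$, far below the size of the data matrix. The algorithm also covers nonconvex models trained by $o(\log n)$ gradient steps. Neither pathwise certification nor perfect unlearning can attain this rate.

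## 1 Introduction

Machine unlearning is useful to the extent that it is cheaper than retraining. The proportional regime $p\asymp n$ is a hard test of this. A single deletion moves the fit by a Euclidean distance of order one, whereas noise that preserves the risk can hide only a displacement of order $o(1)$. The released model therefore has to respond to every request.

Shang, Zou, Zhu and Maleki (2026) analyze this regime over a linear number of deletions. They prove that 1/2/2/3 Newton–CG steps per deletion suffice, depending on whether hidden state is allowed and whether releases are certified separately or jointly. These counts are sharp for their update rule and calibration. Each step costs $\widetilde O(np)$, however, and so does retraining under the same assumptions (Appendix A). This leaves open the underlying question: **over all algorithms, how many Newton steps does a sequence of $T$ certified deletions require?**

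- **Partial unlearning: a square-root law.** For pointwise certification the answer is $\widetilde\Theta(\min\{T,\sqrt T/\sigma\})$, where $\sigma^2$ is essentially the risk degradation. Between occasional retrainings, our algorithm never computes the updated model. It samples a Gaussian centered there from a few linear measurements, and refreshes those measurements on dyadic time scales as the Hessian drifts.
- **Beyond convexity.** The upper bound holds for a class of stable estimating equations. The class includes the regularized estimators of Shang et al. and short gradient-descent runs on nonconvex multi-index losses.
- **Separations valid for every algorithm.** Pathwise certification needs $\widetilde\Omega(\min\{T,(T/\sigma)^{2/3}\})$ accesses to the data, and perfect unlearning needs $\Omega(T)$. The settings thus differ in cost by polynomial factors.

We use the certification framework of Guo et al. (2020) and Neel et al. (2021), in the form given by Shang et al. Zou et al. (2025) and Pandey et al. (2025) treat one batch of deletions in the proportional regime. Methods that store Hessians or per-record statistics can process requests cheaply (Sekhari et al., 2021; Suriyakumar and Wilson, 2022; Qiao et al., 2025; Kuang and Xia, 2026), but their guarantees do not give vanishing risk degradation when $T\asymp p\asymp n$. Gunn (2026) sketches a learning algorithm to predict scalar measurements after a deletion, which does not by itself yield a certified model.

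Several ingredients are borrowed. Our linearization is a variant of the rescaled influence function (Rubinstein and Hopkins, 2025; see also Rahnama Rad and Maleki, 2020), and its analysis follows the leave-out method of El Karoui et al. (2013). Koh and Liang (2017) use one linear solve to obtain the influence of every record on a given functional. The sampler combines rejection sampling from stored proposals (Harsha et al., 2010) with the splitting of a Gaussian into many summands (Flamich et al., 2020). The allocation across time scales is modeled on multilevel Monte Carlo (Giles, 2008). The lower bound is in the spirit of bounds for random access codes (Ambainis et al., 2002).

## 2 Framework and Preliminaries

### 2.1 Sequential unlearning framework

The data are $\mathcal D=\{(x_i,y_i)\}_{i\le n}$, with design matrix $X$. Records are deleted in an order $\pi$ that is independent of $\mathcal D$ and is revealed one request at a time. After $k$ requests the retained indices are $S_k=[n]\setminus\{\pi_1,\dots,\pi_k\}$. The horizon is $T\le c'n$ for a fixed $c'<1$.

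The parameter $\beta\in\mathbb R^{pL}$ has $p$ blocks $\beta^{(j)}\in\mathbb R^L$. Write $\mathbf x_i=x_i\otimes I_L\in\mathbb R^{pL\times L}$. Training on $S$ returns the zero $\beta_S$ of
$$
\Psi_S(\beta)=\sum_{i\in S}\mathbf x_i\,\psi(y_i,\mathbf x_i^\top\beta)+\big(\rho_j(\beta^{(j)})\big)_{j\le p}.
\tag{1}
$$
The Jacobian of $\Psi_S$ is $H_S(\beta)$. We abbreviate $\beta_k=\beta_{S_k}$ and $H_k=H_{S_k}(\beta_k)$.

On a first reading one may take $L=1$, $\psi=\dot\ell$ and $\rho_j=\lambda r_j'$. Then $\beta_k$ minimizes $\sum_{i\in S_k}\ell(y_i,x_i^\top\beta)+\lambda r(\beta)$, and $H_k$ is the Hessian.

**Definition 2.1 (Certification).** Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Let $\xi_k$ be independent $N(0,\sigma^2I)$ vectors. For fixed data and order, releases $Y_1,\dots,Y_T$ are

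- *pointwise certified* if each $Y_k$ is indistinguishable from $\beta_k+\xi_k$;
- *pathwise certified* if $(Y_k)_{k\le T}$ is indistinguishable from $(\beta_k+\xi_k)_{k\le T}$.

For each order, this is required on a class of datasets of probability $1-o(1)$, uniformly in the order.

The definition constrains only the law of the releases. They need not be produced by adding noise to a computed center. A *partial* algorithm may keep hidden state. A *perfect* algorithm carries only the last release and the list of deleted indices from one request to the next. With $R$ the population risk, accuracy is measured by
$$
\operatorname{PRD}_{1:T}=\max_{k\le T}\,[R(Y_k)-R(\beta_k)]_+ .
$$

**Definition 2.2 (Calls).** In a *$b$-bit call*, the algorithm names any measurable function of the retained data with values in $\{0,1\}^b$, and receives its value. Each request also supplies the record being deleted. The algorithm has no other access to the data. Initial training counts as one call.

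For $b=\widetilde O(n)$, one call can return a gradient, a Hessian-vector product, a full Newton step or the retrained model, to inverse-polynomial precision. Our lower bounds allow arbitrary calls and unlimited computation. Our algorithm uses only calls that take $\widetilde O(1)$ products with the retained design and its transpose.

### 2.2 Multilevel sketched unlearning

**Linear response.** For a time $s\ge1$ and a record $i\in S_s$, put
$$
D_{s,i}=\nabla\psi(y_i,\mathbf x_i^\top\beta_s),\qquad
\Theta_s=\mathbf x_{\pi_s}^\top H_s^{-1}\mathbf x_{\pi_s},\qquad
\Phi_{s,i}=H_s^{-1}\mathbf x_i(I_L+D_{s,i}\Theta_s).
$$
We retrain every $m$ requests and call these times *anchors*. Let $a\le k$ be the latest anchor, let $B=\{\pi_{a+1},\dots,\pi_k\}$, and let $\alpha_i=\psi(y_i,\mathbf x_i^\top\beta_a)$. Proposition B.3 shows that
$$
\beta_k=\beta_a+\sum_{i\in B}\Phi_{a,i}\alpha_i+\widetilde O(m/\sqrt n).
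$$
Computing the sum would cost one linear solve per request. For a probe vector $g$, however, the single solve $H_s^{-\top}g$ gives $g^\top\Phi_{s,i}$ for all $i$, before the requests are known.

**Sampling from measurements.** Let $G$ have $hK$ independent standard Gaussian columns, arranged in $K$ groups of size $h$. Given $z=G^\top u$ and a noise level $\bar\sigma$, the routine $\mathrm{Sample}(G,z)$ scans each group. Using fresh coins, it accepts a column $g$ with probability
$$
\min\Big\{1,\ \exp\Big(\frac{g^\top u}{\bar\sigma\sqrt K}-1\Big)\Big\}.
$$
It keeps the first accepted column of each group, or zero if there is none, and returns $\bar\sigma/\sqrt K$ times their sum. With $\widetilde O(1+\|u\|^2/\bar\sigma^2)$ columns, the output is almost exactly $N(u,\bar\sigma^2I)$ (Lemma C.1).

**Following the Hessian.** The displacement within a block has squared norm about $m$, so it needs about $m/\sigma^2$ probes. Solving for all of them at every anchor would cost $T/\sigma^2$ solves, which is worse than retraining at every request. We therefore telescope over time scales.

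Let $R_j=2^jm$, let $J$ be the first index with $R_J\ge T$, and put $s_j=1+R_j\lfloor (k-1)/R_j\rfloor$. Then $s_0=a$, $s_J=1$, and the displacement equals $\sum_{j=0}^J u_j$, where
$$
u_J=\sum_{i\in B}\Phi_{1,i}\alpha_i,\qquad
u_j=\sum_{i\in B}(\Phi_{s_j,i}-\Phi_{s_{j+1},i})\alpha_i\quad(j<J).
\tag{2}
$$
For $j<J$ we prove $\|u_j\|^2=\widetilde O(mR_j/n)$. The levels that must be refreshed often are thus the ones that need few probes. Each level costs $\widetilde O(T/m+m/\sigma^2)$ solves over the whole run, and $m\approx\sigma\sqrt T$ balances the two terms.

**Parameters.** Let $\Lambda$ be the regularity bound of Section 3.1, let $\kappa$ be the fixed power of $\Lambda$ in (8), and fix $d>0$. Set
$$
m=\Big\lfloor\frac{\sigma\sqrt T}{\kappa\Lambda}\Big\rfloor,\qquad
\bar\sigma^2=\frac{\sigma^2}{J+1},\qquad
h=\lceil8(d+4)\log n\rceil,\qquad
K_j=\Big\lceil\frac{h r_j^2}{\bar\sigma^2}\Big\rceil,
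$$
with $r_J^2=\kappa^2m$ and $r_j^2=\kappa^2mR_j/n$ for $j<J$. If $m=0$, retrain and add Gaussian noise at every request. Otherwise run the following.

> **Algorithm 1 (Multilevel sketched unlearning).**
> Draw independent standard Gaussian matrices $G_j\in\mathbb R^{pL\times hK_j}$, $0\le j\le J$, once, and keep them hidden. For $k=1,\dots,T$:
>
> 1. If $m$ divides $k-1$, set $a=k$. Compute $\beta_a$, $\Theta_a$, and $\alpha_i,D_{a,i}$ for $i\in S_a$. Reset every $z_j$ to zero. For each $j$ such that $R_j$ divides $k-1$, compute the table $P_j(k)=(G_j^\top\Phi_{k,i})_{i\in S_k}$.
> 2. Otherwise let $i=\pi_k$. Add $[P_j(s_j)_i-P_j(s_{j+1})_i]\alpha_i$ to $z_j$ for each $j<J$, and add $P_J(1)_i\alpha_i$ to $z_J$.
> 3. Publish $Y_k=\beta_a+\sum_{j=0}^J\mathrm{Sample}(G_j,z_j)$.

Each level keeps at most two tables. Steps 2 and 3 do not touch the data, and no record is read after its own deletion request has been processed.

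## 3 Main theoretical contributions

**Table 1.** Total number of calls for $T$ deletions in regularized empirical risk minimization, up to logarithms, when $T^{-1/2}\le\sigma\ll(\log n)^{-1/2}$.

| Hidden state | Certification | Necessary | Sufficient |
|---|---|---|---|
| Allowed | Pointwise | $\sqrt T/\sigma$ (Theorem 3.5) | $\sqrt T/\sigma$ (Theorem 3.1) |
| Allowed | Pathwise | $(T/\sigma)^{2/3}$ (Theorem 3.5) | $T$ (retraining) |
| Forbidden | Either | $T$ (Theorem 3.4) | $T$ (retraining) |

### 3.1 Assumptions

Let $p/n\to\gamma\in(0,\infty)$, and let $\Lambda=n^{o(1)}$ be a known bound with $\Lambda\ge\max\{L,\log n\}$. The symbols $\widetilde O$ and $\lesssim$ hide fixed powers of $\Lambda$. Unmarked norms are Euclidean or operator norms.

- **A1 (Design).** The records are i.i.d., with $x_i\sim N(0,\Sigma/p)$ and $\|\Sigma\|=O(1)$. We fix a constant $M\ge1$ with $\mathbb P(\|X\|>M)\le e^{-n}$.
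- **A2 (Smoothness).** $\|\psi\|\le\Lambda$. The Jacobians of $\psi(y,\cdot)$ and of each $\rho_j$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.
- **A3 (Stability).** If $\|X_S\|\le M$, then $\Psi_S$ has a zero, and $\|\beta-\beta'\|\le\Lambda\|\Psi_S(\beta)-\Psi_S(\beta')\|$ for all $\beta,\beta'$. In particular $\|H_S(\beta)^{-1}\|\le\Lambda$.
- **A4 (Solver).** Let $\|X_S\|\le M$ and $\|v\|\le1$. A deterministic solver computes $\beta_S$, $H_S(\beta_S)^{-1}v$ and $H_S(\beta_S)^{-\top}v$ to any fixed inverse-polynomial accuracy. It uses $\widetilde O(1)$ products with $X_S$ and $X_S^\top$, and $\widetilde O(n)$ other operations.

As in Shang et al., work is counted in real arithmetic, with unit cost for scalar function evaluations and random draws.

The lower bounds concern ordinary ridge regression:

- **(R)** $x_i\sim N(0,I/p)$ and $y_i\mid x_i\sim N(x_i^\top\beta^\circ,1)$, where $\|\beta^\circ\|^2=O(p)$. The objective is $\frac12\sum_{i\in S}(y_i-x_i^\top\beta)^2+\frac\lambda2\|\beta\|^2$, for any fixed $\lambda>0$.

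### 3.2 Partial unlearning

**Theorem 3.1 (Square-root law).** *Assume A1–A4 and fix $d>0$. Let $T\le c'n$, $n^{-2}\le\sigma\le1$ and $\Gamma=\min\{T,\sqrt T/\sigma\}$. For all large $n$ and every order, the following hold for Algorithm 1 on a data class of probability at least $1-n^{-d}$.*

1. *The releases are $(\epsilon_n,n^{-d})$-pointwise certified, with $\epsilon_n=O(1/\sqrt{\log n})$.*
2. *The whole run makes $\widetilde O(\Gamma)$ calls. Each returns $\widetilde O(n)$ numbers, needed only to inverse-polynomial precision, and takes $\widetilde O(1)$ products with the retained design or its transpose.*
3. *The total work, including all preprocessing, is $\widetilde O(np\,\Gamma)$. The hidden state has $\widetilde O(n\Gamma)$ entries.*

**Corollary 3.2 (Regularized empirical risk minimization).** *Under Assumptions A.1–A.4 of Shang et al. (2026), Theorem 3.1 holds with $\Lambda=\operatorname{polylog}(n)$ on a data class of probability $1-o(1)$. On that class,*
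$$
\operatorname{PRD}_{1:T}=\widetilde O(\sigma^2+\sigma/\sqrt n)
$$
*with probability at least $1-n^{-d}$.*

For $T\asymp n$ and $\sigma\ge n^{-1/2}$, the amortized cost is $\widetilde O(1/(\sigma\sqrt n))$ passes over the data per deletion. Risk degradation $\widetilde O(n^{-1/2})$ costs $\widetilde O(n^{7/4})$ operations per deletion. Degradation $1/\operatorname{polylog}(n)$ costs $\widetilde O(n^{3/2})$.

**Corollary 3.3 (Nonconvex training).** *Let $w$ be fixed. Let $\ell(y,\cdot):\mathbb R^w\to\mathbb R$ have uniformly bounded derivatives of orders one to three; it need not be convex. Train $W\in\mathbb R^{p\times w}$ by $o(\log n)$ gradient steps on*
$$
\sum_{i\in S}\ell(y_i,W^\top x_i)+\tfrac\lambda2\|W\|_F^2,
$$
*with fixed initialization and fixed bounded step sizes. Then Theorem 3.1 holds for the final iterate with $\Lambda=n^{o(1)}$, and $\operatorname{PRD}_{1:T}=O(\sigma)$ with conditional probability at least $1-n^{-d}$.*

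An example is the first layer of a width-$w$ tanh network under logistic loss.

### 3.3 Perfect unlearning

**Theorem 3.4 (No saving without hidden state).** *Assume (R), and fix $\epsilon\ge0$ and $\delta<1/2$. Let $n^{-2}\le\sigma=o(1/\sqrt{\log n})$. Under a uniformly random order, every pointwise certified perfect algorithm makes at least $(1-2\delta-o(1))(T-1)$ calls in expectation, for any $b$.*

### 3.4 Sharpness of the square-root law

**Theorem 3.5 (Lower bounds with hidden state).** *Assume (R), and fix $\epsilon\ge0$ and $\delta<1$. In Definition 2.1, allow the $\xi_k$ to be any independent centered vectors that are independent of $(\mathcal D,\pi)$ and satisfy $\mathbb E\|\xi_k\|^2\le\sigma^2p$. Let $b\ge n\log n$. Let $q$ be the expected number of $b$-bit calls made by a certified partial algorithm under a uniformly random order. Then*
$$
q=\Omega\Big(\frac nb\min\Big\{T,\frac{\sqrt T}{\sigma}\Big\}\Big)\quad\text{for pointwise certification,}
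$$
$$
q=\Omega\Big(\frac nb\min\Big\{T,\Big(\frac T\sigma\Big)^{2/3}\Big\}\Big)\quad\text{for pathwise certification.}
$$

With $b=n\operatorname{polylog}(n)$, the first bound matches Theorem 3.1 for all admissible $T$ and $\sigma$. It also shows that Newton–CG makes an optimal number of calls, up to logarithms, at the noise levels $\sigma=\widetilde O(n^{-1/2})$ chosen by Shang et al.

Theorem 3.1 is proved in Appendices B and C, the corollaries in Appendices A and D, and the lower bounds in Appendix E.

## 4 Concluding Remark

With hidden state and pointwise certification, the total cost of unlearning in the proportional regime grows like the square root of the number of deletions. This rate is optimal, and it is unattainable in the other three settings.

Algorithm 1 reuses its probes, so its releases are dependent and its certificate applies to one release at a time. The cost of pathwise partial certification remains open between $(T/\sigma)^{2/3}$ and $T$. Our upper bounds are amortized, assume nonadaptive requests, and carry logarithmic factors that we have not optimized or tested numerically.

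# Supplementary Materials

## A Verifying the assumptions

**Regularized empirical risk minimization.** The assumptions of Shang et al. include A1 and the following. The loss is convex and $C^3$, and $\dot\ell$ and $\dddot\ell$ grow polynomially. The penalty is separable and strongly convex, with $\nabla r(0)=0$. Its Hessian has a polylogarithmic bound and Lipschitz constant.

Their Lemma B.2 gives explicit polylogarithmic $C_y$ and $P_0$ such that, with probability $1-o(1)$, all $i\le n$ and all exact fits $\beta_k$, $k\le T$, satisfy
$$
|y_i|\le C_y,\qquad |x_i^\top\beta_k|\le P_0,\qquad \|\beta_k\|\le\sqrt p\operatorname{polylog}(n).
\tag{3}
$$
Choose a nondecreasing $C^2$ function $\chi$ that equals the identity on $[-P_0,P_0]$ and satisfies $|\chi|\le P_0+1$ and $|\chi'|,|\chi''|=O(1)$. Take $L=1$ and
$$
\psi(y,t)=\mathbf 1\{|y|\le C_y\}\,\dot\ell(y,\chi(t)),\qquad \rho_j=\lambda r_j'.
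$$
By Taylor's formula, $\ddot\ell$ inherits polynomial growth from $\dot\ell$ and $\dddot\ell$. So A2 holds with polylogarithmic $\Lambda$.

Since $\psi(y,\cdot)$ is nondecreasing, $\Psi_S$ is the gradient of a strongly convex function, which gives A3. When $\|X_S\|\le M$, this function has polylogarithmic condition number and $\|\Psi_S(0)\|\le M\Lambda\sqrt n$. Gradient descent from zero, applied to it and to the linear systems, gives A4.

On the event (3), each original fit is a zero of the truncated $\Psi_{S_k}$. The two learning rules therefore agree along the whole deletion path.

**Gradient descent.** Let $\beta=(W^0,\dots,W^{t_*})$, so that $L=w(t_*+1)$. The equations $W^0-W_{\rm init}=0$ and
$$
W^t-(1-\eta_t\lambda)W^{t-1}+\eta_t\sum_{i\in S}x_i\,\nabla\ell\big(y_i,(W^{t-1})^\top x_i\big)^\top=0\qquad(1\le t\le t_*)
$$
have the form (1) and satisfy A2.

Let $e_t$ and $f_t$ be the Frobenius norms of the step-$t$ components of $\beta-\beta'$ and of $\Psi_S(\beta)-\Psi_S(\beta')$. If $\|X_S\|\le M$, then $e_0=f_0$ and $e_t\le f_t+Ce_{t-1}$. Hence A3 holds with $\Lambda=e^{O(t_*)}+\log n=n^{o(1)}$.

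The Jacobian is block bidiagonal with identity diagonal. Forward or backward substitution thus solves each linear system with $O(L)$ products, which gives A4. Releasing only the $W^{t_*}$ component is post-processing and preserves certification.

## B Tools for tracking exact retraining

Write $\mathbf X_S=X_S\otimes I_L$ and
$$
\|v\|_{4,S}=\Big(\sum_{i\in S}\|\mathbf x_i^\top v\|^4+\sum_{j\le p}\|v^{(j)}\|^4\Big)^{1/4}.
$$
This is a norm. It is at most $(M+1)\|v\|$ when $\|X_S\|\le M$.

**Lemma B.1 (Deterministic bounds).** *Suppose $\|X_S\|\le M$.*

*(a) For all $\beta,\beta',v$,*
$$
\|[H_S(\beta)-H_S(\beta')]v\|\lesssim\|\beta-\beta'\|_{4,S}\|v\|_{4,S},\qquad
\|\Psi_S(\beta+v)-\Psi_S(\beta)-H_S(\beta)v\|\lesssim\|v\|_{4,S}^2 .
$$

*(b) If $S'\subseteq S$ and $|S\setminus S'|=r$, then $\|H_S(\beta_S)^{-1}-H_{S'}(\beta_{S'})^{-1}\|_F\lesssim\sqrt r$.*

*Proof.* We have $H_S(\beta)=\mathbf X_S^\top D(\beta)\mathbf X_S+D'(\beta)$. Here $D$ and $D'$ are block diagonal, with blocks $\nabla\psi(y_i,\mathbf x_i^\top\beta)$ and $\nabla\rho_j(\beta^{(j)})$.

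(a) Block $i$ of $[D(\beta)-D(\beta')]\mathbf X_Sv$ has norm at most $\Lambda\|\mathbf x_i^\top(\beta-\beta')\|\,\|\mathbf x_i^\top v\|$, and similarly for $D'$. Cauchy–Schwarz gives the first bound. Integrating it along a segment gives the second.

(b) By A3, $\|\beta_S-\beta_{S'}\|\le\Lambda\|\Psi_{S'}(\beta_S)\|\le M\Lambda^2\sqrt r$. Passing from $H_S(\beta_S)$ to $H_{S'}(\beta_{S'})$ sets $r$ blocks of $D$ to zero. The remaining blocks of $D$ and $D'$ change by $\lesssim\|\beta_S-\beta_{S'}\|$ in total Frobenius norm. The two Jacobians thus differ by $\lesssim\sqrt r$ in Frobenius norm, and the resolvent identity finishes the proof. ∎

We use two standard facts about a standard Gaussian vector $g$ (see Vershynin, 2018). A 1-Lipschitz function of $g$ exceeds its mean, or its median, by more than $C\sqrt z$ with probability at most $2e^{-z}$. By the Hanson–Wright inequality, $|g^\top Fg-\operatorname{tr}F|\le C(\|F\|_F\sqrt z+\|F\|z)$ except with probability $2e^{-z}$.

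**Lemma B.2 (Gaussian bounds).** *Let $Z$ have at most $m\le p$ independent $N(0,\Sigma/p)$ rows. Let $F$ be a fixed $N\times p$ matrix, and put $\mu=m+\log n$. For each fixed $d'$ there is $C$ such that, with probability at least $1-n^{-d'}$:*

*(a) $\|FZ^\top\|\le C(\|F\|_F+\sqrt\mu\,\|F\|)/\sqrt p$;*

*(b) $\|FZ^\top\|_{\ell_2\to\ell_4}\le C\|F\|(N^{1/4}+\sqrt\mu)/\sqrt p$;*

*(c) if $N=p$, then $\|ZFZ^\top-p^{-1}\operatorname{tr}(\Sigma F)I\|\le C\|F\|\sqrt{\mu/p}$.*

*Proof.* For a unit vector $c$ we have $Z^\top c\sim N(0,\Sigma/p)$. The $\ell_2$ and $\ell_4$ norms of $FZ^\top c$ have means at most $C\|F\|_F/\sqrt p$ and $C\|F\|N^{1/4}/\sqrt p$. Both are $C\|F\|/\sqrt p$-Lipschitz functions of a standard Gaussian vector.

For unit vectors $c,c'$, the quantity $c^\top ZFZ^\top c'$ is a Gaussian quadratic form with matrix $cc'^\top\otimes\Sigma^{1/2}F\Sigma^{1/2}/p$. This matrix has Frobenius norm at most $C\|F\|/\sqrt p$ and operator norm at most $C\|F\|/p$.

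Apply the two standard facts with $z=C\mu$. Then take a union bound over $c,c'$ in a $1/4$-net of the unit sphere, of size at most $9^m$. ∎

A matrix $F$ on $\mathbb R^p\otimes\mathbb R^L$ can be written as $\sum_{l,l'}F_{ll'}\otimes e_le_{l'}^\top$. We apply Lemma B.2 to each $F_{ll'}$, which loses only a power of $L\le\Lambda$. Define the $L\times L$ matrix $\Theta(F)=(p^{-1}\operatorname{tr}\Sigma F_{ll'})_{l,l'}$. It satisfies $\|\Theta(F)\|\lesssim\|F\|_F/\sqrt n$.

**Proposition B.3 (Accuracy and drift of the linear response).** *Fix the order and let $1\le m\le\sqrt n$. There is a data event $\mathcal G_n$, of probability at least $1-n^{-d}$, on which $\|X\|\le M$ and the following holds.*

*Let $1\le s'\le s\le a<k\le T$ with $k-a\le m$. Put $B=\{\pi_{a+1},\dots,\pi_k\}$, $V_s=[\Phi_{s,i}]_{i\in B}$ and $\alpha=(\psi(y_i,\mathbf x_i^\top\beta_a))_{i\in B}$. Then*
$$
\|V_s\|\lesssim1,\qquad
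\|V_s-V_{s'}\|\lesssim\sqrt{\frac{s-s'+m}{n}},\qquad
\|\beta_k-\beta_a-V_a\alpha\|\lesssim\frac m{\sqrt n}.
$$

*Proof.* **Leaving out the batch.** For $s\le a$, define
$$
b_s=\beta_{S_s\setminus B},\qquad \widehat H_s=H_{S_s\setminus B}(b_s),\qquad W_s=\widehat H_s^{-1}\mathbf X_B^\top .
$$
Note that $b_a=\beta_k$. Write $\|\cdot\|_4$ for $\|\cdot\|_{4,[n]\setminus B}$.

Condition on the records outside $B$, and suppose their design has norm at most $M$. Then all $b_s$ and $\widehat H_s$ are fixed, while $X_B$ is still Gaussian. Lemma B.1(b) gives $\|\widehat H_s^{-1}-\widehat H_{s'}^{-1}\|_F\lesssim\sqrt{s-s'}$.

Apply Lemma B.2(a) to this difference. Apply part (b) to $\widehat H_s^{-1}$ and $\mathbf X_{[n]\setminus B}\widehat H_s^{-1}$, and part (c) to $\widehat H_s^{-1}$. Since $m\le\sqrt n$, we obtain
$$
\|W_s-W_{s'}\|\lesssim\sqrt{\tfrac{s-s'+m}n},\qquad
\|W_sc\|_4\lesssim n^{-1/4}\|c\|\ \text{ for all }c,\qquad
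\|\mathbf X_BW_s-I\otimes\Theta(\widehat H_s^{-1})\|\lesssim\sqrt{\tfrac mn}.
\tag{4}
$$
The record $\pi_s$ is independent of $H_s$, so part (c) also gives $\|\Theta_s-\Theta(H_s^{-1})\|\lesssim n^{-1/2}$.

Let $\mathcal G_n$ be the event that $\|X\|\le M$ and that these bounds hold for all of the at most $n^4$ index tuples. A large enough $d'$ gives the stated probability. The rest of the proof is deterministic on $\mathcal G_n$.

Lemma B.1(b) gives $\|H_s^{-1}-\widehat H_s^{-1}\|_F\lesssim\sqrt m$. Hence
$$
\|\mathbf X_BW_s-I\otimes\Theta_s\|\lesssim\sqrt{m/n}.
\tag{5}
$$

**Linearization.** Let $\alpha^s=(\psi(y_i,\mathbf x_i^\top\beta_s))_{i\in B}$, which has norm at most $\Lambda\sqrt m$. Then $\Psi_{S_s\setminus B}(\beta_s)=-\mathbf X_B^\top\alpha^s$. On the other hand, Lemma B.1(a) and (4) give
$$
\|\Psi_{S_s\setminus B}(b_s-W_s\alpha^s)+\mathbf X_B^\top\alpha^s\|\lesssim\|W_s\alpha^s\|_4^2\lesssim m/\sqrt n .
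$$
The dependence of $\alpha^s$ on $X_B$ is harmless, because (4) holds for all $c$. Now A3 and the inequality $m/\sqrt n\le\sqrt m\,n^{-1/4}$ give
$$
\|b_s-\beta_s-W_s\alpha^s\|\lesssim m/\sqrt n,\qquad
\|b_s-\beta_s\|_4\lesssim\sqrt m\,n^{-1/4}.
\tag{6}
$$

**Returning to the full Jacobian.** Let $D_B=\operatorname{diag}(D_{s,i})_{i\in B}$. We have the identity
$$
H_sW_s=\mathbf X_B^\top+[H_{S_s\setminus B}(\beta_s)-\widehat H_s]W_s+\mathbf X_B^\top D_B\,\mathbf X_BW_s .
$$
By Lemma B.1(a), (4) and (6), the middle term has norm $\lesssim\sqrt m\,n^{-1/4}\cdot n^{-1/4}=\sqrt{m/n}$. By (5), the sum of the other two terms is within $\lesssim\sqrt{m/n}$ of $\mathbf X_B^\top[I+D_B(I\otimes\Theta_s)]=H_sV_s$. Therefore
$$
\|V_s-W_s\|\lesssim\sqrt{m/n}.
\tag{7}
$$
The three claims follow by combining (7) with, respectively, $\|W_s\|\le M\Lambda$, the first bound in (4), and (6) at $s=a$. ∎

For $j<J$ we have $0\le s_j-s_{j+1}\le R_j$ and $m\le R_j$. So there is a fixed power $\kappa\ge1$ of $\Lambda$ such that, on $\mathcal G_n$ and at every $k\le T$, the vectors in (2) satisfy
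$$
\|u_J\|\le\kappa\sqrt m,\qquad
\|u_j\|\le\kappa\sqrt{mR_j/n}\ \ (j<J),\qquad
\Big\|\beta_k-\beta_a-\sum_{j=0}^Ju_j\Big\|\le\frac{\kappa m}{\sqrt n}.
\tag{8}
$$
At an anchor, all the left-hand sides are zero.

## C Certification tools and proof of Theorem 3.1

**Lemma C.1 (Sampling from measurements).** *Let $u$ be fixed, $h\ge2$ and $K\ge h\|u\|^2/\bar\sigma^2$. Over the draw of $G$ and the coins, the law of $\mathrm{Sample}(G,G^\top u)$ is within total variation $2Ke^{-h/8}$ of $N(u,\bar\sigma^2I)$.*

*If each measurement is perturbed by at most $\zeta$, possibly depending on $G$, the output changes with probability at most $hK\zeta/\bar\sigma$.*

*Proof.* Put $v=u/(\bar\sigma\sqrt K)$, so that $\|v\|^2\le1/h$. A column is accepted with probability at least $1/(2e)>1/6$. A group therefore has no accepted column with probability at most $e^{-h/6}$.

Otherwise the first accepted column has density proportional to $\varphi_vf$. Here $\varphi_v$ is the $N(v,I)$ density and $f(g)=\min\{1,e^{1-g^\top v}\}$. The normalizing constant is at most one, so this density is at least $\varphi_vf$. Its total variation distance from $\varphi_v$ is thus at most
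$$
\int\varphi_v(1-f)\le\mathbb P\big(N(\|v\|^2,\|v\|^2)>1\big)\le e^{-h/8}.
$$
The groups are independent, and $\bar\sigma/\sqrt K$ times a sum of $K$ independent $N(v,I)$ vectors is $N(u,\bar\sigma^2I)$. This proves the first claim.

For the second, use the same coins in both runs, and note that $x\mapsto\min\{1,e^{x-1}\}$ is 1-Lipschitz. ∎

**Proof of Theorem 3.1.** If $m=0$, then $T\le\kappa\Lambda\sqrt T/\sigma$. Retraining to accuracy $n^{-3}$ at every request meets the cost bounds, and the Gaussian comparison below gives certification.

Now assume $m\ge1$. Then $m\le\sqrt n$, $\sigma\ge T^{-1/2}$ and $\Gamma=\sqrt T/\sigma$. Fix the order and a dataset in $\mathcal G_n$.

**Certification.** Fix $k$, and first suppose that all solves are exact. The times $s_j$ do not change between anchors, so Step 2 maintains $z_j=G_j^\top u_j$. The $u_j$ depend only on the data and the order, and $\|u_j\|\le r_j$ by (8). The levels use independent probes and coins, and $K_j\lesssim m/\sigma^2\le n$.

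By Lemma C.1, the law of $Y_k$ is within total variation $n^{-d-2}$ of
$$
N\Big(\beta_a+\sum_ju_j,\ \sigma^2I\Big).
$$
By (8) and the choice of $m$, this mean is within $\sigma/\Lambda$ of $\beta_k$.

Next let the solves and the rounding of their answers have accuracy $n^{-A}$. All probes have norm at most $n$, except with exponentially small probability. By A2, every entry of every $z_j$ then has error at most $n^{C-A}$, where $C$ does not depend on $A$. For a large fixed $A$, the second part of Lemma C.1 adds at most $n^{-d-2}$ to the total variation. The error in $\beta_a$ is deterministic given the data, and it leaves the mean within $2\sigma/\Lambda$ of $\beta_k$.

Consider two Gaussians with covariance $\sigma^2I$ whose means are $t\sigma$ apart. Their log likelihood ratio is $N(t^2/2,t^2)$ under the numerator law. They are therefore $(t^2/2+t\sqrt{2\log(1/\delta')},\,\delta')$-indistinguishable. Take $t\le2/\log n$ and $\delta'=n^{-d-1}$, and absorb the total variation errors into $\delta=n^{-d}$. This proves part 1.

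**Calls.** The anchors need $\lesssim T/m$ solves in all. A table at level $j$ needs one transposed solve and one product with $\mathbf X_{S_k}$ for each of its $hK_j$ probes. Level $j<J$ builds $\lceil T/R_j\rceil\le2T/R_j$ tables, so its number of solves is
$$
\lesssim\frac T{R_j}\Big(1+\frac{mR_j}{n\sigma^2}\Big)\le\frac Tm+\frac m{\sigma^2}.
$$
Level $J$ builds one table, with $\lesssim m/\sigma^2$ solves. There are $O(\log n)$ levels, and $\sigma\sqrt T/(2\kappa\Lambda)\le m\le\sigma\sqrt T$. The total is $\lesssim\Gamma$, which proves part 2.

**Work and state.** Each call costs $\widetilde O(np)$. There are $\lesssim m/\sigma^2\le\Gamma$ probes in all, so the probes and tables have $\widetilde O(n\Gamma)$ entries. Steps 2 and 3 cost $\widetilde O(p\Gamma)$ per request, and $T\le n$. This proves part 3. ∎

## D Population-risk degradation

**Proof of Corollaries 3.2 and 3.3.** Appendix A verifies the hypotheses of Theorem 3.1, which we apply with $d+2$ in place of $d$.

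For Corollary 3.2 we use Proposition D.2 of Shang et al. with exact centers. On the event (3), it gives
$$
R(\beta_k+\xi_k)-R(\beta_k)\le\operatorname{polylog}(n)\,(\sigma^2+\sigma/\sqrt p)
$$
with probability at least $1-n^{-d-2}$.

For Corollary 3.3, the loss is Lipschitz, so $|R(W)-R(W')|\le C\|W-W'\|_F/\sqrt p$. Gaussian noise on the final iterate therefore changes the risk by $O(\sigma)$, except with exponentially small probability.

In both cases, pointwise certification transfers the bound to $Y_k$ with failure probability $O(n^{-d-2})$. A union bound over $k$ finishes the proof. ∎

## E Lower bounds

We show that an algorithm that has received few bits cannot serve a long window of requests without a call. The proof builds a test that noisy retraining passes and that such an algorithm fails. Throughout, (R) holds and $\pi$ is uniform. The symbols $O_P$ and $o_P$ hide no logarithms.

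### E.1 A test for one window

Fix $t\ge0$ and $1\le m=o(n)$ with $t+m\le T$. Let $B=(\pi_{t+1},\dots,\pi_{t+m})$, and let $B_j$ consist of its first $j$ entries. For a sequence $(f_k)$, define:

- in the pointwise case, $\bar f=f_{t+m}$ and $\sigma_*=\sigma$;
- in the pathwise case, $\bar f=m^{-1}\sum_{j=1}^mf_{t+j}$ and $\sigma_*=\sigma/\sqrt m$.

In both cases $\mathbb E\|\bar\xi\|^2\le\sigma_*^2p$. On the certified class, $\bar Y$ is $(\epsilon,\delta)$-indistinguishable from $\bar\beta+\bar\xi$.

Put $n_1=\lfloor(1+c')n/2\rfloor$ and $n_2=n-n_1$. Let $U$ be the unordered set $\{\pi_{t+1},\dots,\pi_{n_1}\}$. Let $X_2$ contain the rows $x_{\pi_i}$ with $i>n_1$, which are never deleted. Both $|U|$ and $n_2$ are of order $n$.

Let $\mathcal F$ be generated by $\pi_1,\dots,\pi_t$, the set $U$, the records with these indices, and all coins of the algorithm. Given $\mathcal F$, the entries of $X_2$ are independent $N(0,1/p)$ variables. Moreover, $B$ is a uniform ordered sample from $U$, independent of the data.

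For $i\in U$, let $r_i=y_i-x_i^\top\beta_t$ and $s_i=\operatorname{sign}(r_i)$. Define
$$
A=X_2^\top X_2-\frac{n_2}pI,\qquad
u=\sum_{i\in B}s_ix_i-\frac m{|U|}\sum_{i\in U}s_ix_i .
$$
The indicator vector of $B$ has covariance at most $(m/|U|)I$. So for any fixed signs, if $\|X_U\|\le M$, then
$$
\mathbb E_B\,uu^\top\preceq\frac{M^2m}{|U|}\,I.
\tag{9}
$$

**Lemma E.1 (Retraining moves along $Au$).** *We have $\|\bar\beta-\beta_t\|=O_P(\sqrt m)$, and*
$$
\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(\langle Au,\bar\beta-\beta_t\rangle\ge2\eta m\big)=1 .
$$

*Proof.* Condition on $\pi$. Put $H=H_{t+m}$, $\theta=\operatorname{tr}(H^{-1})/p$ and $\theta'=-\operatorname{tr}(AH^{-1})/p$. With probability tending to one, $\|A\|=O(1)$ and $(\lambda+M^2)^{-1}\le\theta\le\lambda^{-1}$. The records in $B$ are independent of $(A,H,\beta_{t+m})$. So Lemma B.2(c) gives, in operator norm,
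$$
X_BH^{-1}X_B^\top=\theta I+o_P(1),\qquad X_BAH^{-1}X_B^\top=-\theta'I+o_P(1).
\tag{10}
$$

*The constant $\theta'$ is positive.* Removing one row changes $\operatorname{tr}H^{-1}$ by at most $1/\lambda$. Lemma B.2(c) thus gives $x^\top(H-xx^\top)^{-1}x=\theta+o_P(1)$, uniformly over the rows $x$ of $X_2$. By the Sherman–Morrison formula, $x^\top H^{-1}x=\theta/(1+\theta)+o_P(1)$. Summing over these rows gives
$$
\theta'=\frac{n_2}p\cdot\frac{\theta^2}{1+\theta}+o_P(1).
$$
So $\theta'$ is bounded below by a positive constant, with probability tending to one.

*The residuals are not small.* The normal equations give
$$
\beta_{t+j}-\beta_t=-H_{t+j}^{-1}X_{B_j}^\top r_{B_j}.
\tag{11}
$$
Let $e=y_B-X_B\beta_{t+m}$. Taking $j=m$ in (11) gives $e=(I+X_BH^{-1}X_B^\top)r_B$.

Given the records outside $B$, the entries of $e$ are independent centered Gaussians with variance $1+\|\beta^\circ-\beta_{t+m}\|^2/p$. This variance is at least one. It is $O_P(1)$ because $\lambda\|\beta_{t+m}\|^2\le\|y\|^2$. Hence
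$$
\|r_B\|=O_P(\sqrt m),\qquad \|r_B-e/(1+\theta)\|=o_P(\sqrt m).
$$
The first claim of the lemma now follows from (11).

*The correlation.* By the resolvent identity,
$$
(H^{-1}-H_{t+j}^{-1})X_{B_j}^\top=H_{t+j}^{-1}X_{B\setminus B_j}^\top\big(X_{B\setminus B_j}H^{-1}X_{B_j}^\top\big).
$$
The last factor is an off-diagonal block in (10), so this matrix is $o_P(1)$ uniformly in $j$. The centering term of $u$ has norm $O_P(m/\sqrt n)=o_P(\sqrt m)$. Together with (10) and (11), this gives, uniformly in $j$,
$$
\langle Au,\beta_{t+j}-\beta_t\rangle=\theta'\|r_{B_j}\|_1+o_P(m)=\frac{\theta'}{1+\theta}\|e_{B_j}\|_1+o_P(m).
$$

Both averages put at least half their weight on $j\ge j_0:=\lceil m/2\rceil$. If $\|e_{B_{j_0}}\|_1\le cj_0$, then at least half of these entries lie in $[-2c,2c]$. By Markov's inequality this has probability $O(c)$, uniformly in $m$. Letting $c\downarrow0$ finishes the proof. ∎

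Let $\widehat\beta$ be $\beta_t$ rounded to a fixed grid with error at most $n^{-3}$. If $\|\beta_t\|>n$, which has probability $o(1)$, set $\widehat\beta=0$. Then $\widehat\beta$ is described by $O(n\log n)$ bits. With $\varrho^2=\sigma_*^2n+m$ and constants $K,\eta>0$, define
$$
\mathcal T=\big\{v:\ \|v-\widehat\beta\|\le K\varrho,\ \ \langle Au,v-\widehat\beta\rangle\ge\eta m\big\}.
$$
This set depends only on $(\mathcal D,\pi)$.

**Lemma E.2 (Certified releases pass).** *Suppose $\sigma_*^2/m\to0$. For every $\zeta>0$ there are $K$ and $\eta$ such that $\limsup_n\mathbb P(\bar Y\notin\mathcal T)\le\delta+\zeta$.*

*Proof.* We have $\|\bar\xi\|=O_P(\sigma_*\sqrt n)$. Since $\bar\xi$ is independent of $(\mathcal D,\pi)$, (9) gives $\langle Au,\bar\xi\rangle=O_P(\sigma_*\sqrt m)=o_P(m)$. The rounding error is negligible.

By Lemma E.1, we can choose $K$ and $\eta$ so that $\limsup_n\mathbb P(\bar\beta+\bar\xi\notin\mathcal T)\le e^{-\epsilon}\zeta$. Apply certification for each fixed $(\mathcal D,\pi)$ in the certified class, and average. ∎

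**Lemma E.3 (Uninformed releases fail).** *Let $Q\ge\log n$ satisfy*
$$
Q\Big(\frac{\sigma_*^2}m+\frac1n\Big)\to0.
\tag{12}
$$
*Let $E$ be the event that calls have returned at most $nQ$ bits by release $t$, and that no call is made for releases $t+1,\dots,t+m$. Then, for any algorithm and any fixed $K,\eta$, we have $\mathbb P(E,\ \bar Y\in\mathcal T)\to0$.*

*Proof.* Condition on $\mathcal F$, and assume $\|X_U\|\le M$. Form a message from $\widehat\beta$, the signs $(s_i)_{i\in U}$, and the answers received by release $t$. Replace the answers by a null symbol if they exceed $nQ$ bits. The message takes at most $e^{CnQ}$ values and is determined by $(\mathcal F,\mathcal D)$.

Each possible value $w$ of the message, together with $B$, determines the vector $u=u_w(B)$. It also determines whether $E$ occurs and, if so, the value of $\bar Y$. Let $v_w(B)=\bar Y-\widehat\beta$ if $E$ occurs and this vector has norm at most $K\varrho$. In all other cases, including inconsistent values of $w$, let $v_w(B)=0$.

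For fixed $w$, the functions $u_w$ and $v_w$ do not depend on $X_2$. Define a seminorm on $p\times p$ matrices by
$$
N_w(F)^2=\mathbb E_B\,\langle Fu_w(B),v_w(B)\rangle^2 .
$$
By (9), $N_w(F)\le\nu\|F\|_F$, where $\nu^2=K^2\varrho^2M^2m/|U|$.

For fixed vectors $u$ and $v$,
$$
\mathbb E\langle Au,v\rangle^2=\frac{n_2}{p^2}\big(\|u\|^2\|v\|^2+\langle u,v\rangle^2\big).
$$
With the trace of (9), this gives $\mathbb E\,N_w(A)^2\le2n_2\nu^2/p$.

On the set $\{\|X_2\|\le M\}$, the map $X_2\mapsto N_w(A)$ is $2M\nu$-Lipschitz in Frobenius norm. Extend it to all matrices with the same Lipschitz constant. By Markov's inequality, the extension has median $O(\nu)$. Gaussian concentration then gives
$$
\mathbb P\Big(\|X_2\|\le M,\ N_w(A)>C\nu\big(1+\sqrt{z/p}\big)\Big)\le2e^{-z}.
$$
Take $z=C'nQ$ with $C'$ large, and a union bound over $w$. With probability $1-o(1)$, we get $\max_wN_w(A)^2=O(\nu^2Q)$.

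Finally, condition also on $\mathcal D$, so that only $B$ is random. On $E\cap\{\bar Y\in\mathcal T\}$, the actual message $w$ satisfies $\langle Au_w(B),v_w(B)\rangle\ge\eta m$. By Markov's inequality, this has probability at most
$$
\frac{N_w(A)^2}{\eta^2m^2}=O\Big(\frac{\varrho^2Q}{nm}\Big)=O\Big(Q\Big(\frac{\sigma_*^2}m+\frac1n\Big)\Big)\to0 .\qquad∎
$$

Condition (12) implies $\sigma_*^2/m\to0$. Lemmas E.2 and E.3 therefore show that, under (12), every certified algorithm satisfies
$$
\limsup_n\mathbb P(E)\le\delta.
\tag{13}
$$

### E.2 Proofs of the lower-bound theorems

**Proof of Theorem 3.5.** Put $Q_0=qb/n$. Then $Q_0\ge q\log n\ge\log n$. Suppose the claim fails. Along a subsequence we then have $Q_0=o(T)$, and also
$$
\sigma^2Q_0^2=o(T)\ \text{ in the pointwise case},\qquad \sigma^2Q_0^3=o(T^2)\ \text{ in the pathwise case}.
$$

Take $m=\lfloor T/Q_0\rfloor$, so that $m\sim T/Q_0$ and $m=o(n)$. The horizon contains at least $\lfloor Q_0\rfloor$ disjoint windows of length $m$. One of them contains a call with probability at most $q/\lfloor Q_0\rfloor=o(1)$. Fix that window.

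Let $Q=C_0Q_0$ for a constant $C_0>1/(1-\delta)$. By Markov's inequality, the whole run receives more than $nQ$ bits with probability at most $1/C_0$. Hence $\liminf\mathbb P(E)\ge1-1/C_0>\delta$.

On the other hand, $Q/n\to0$. The quantity $Q\sigma_*^2/m$ is of order $\sigma^2Q_0^2/T$ in the pointwise case and of order $\sigma^2Q_0^3/T^2$ in the pathwise case. So (12) holds, and (13) gives a contradiction. ∎

**Proof of Theorem 3.4.** Take any sequence of times $k$ with $2\le k\le T$. Put $t=k-1$, $m=1$ and $Q=\log n$. Then (12) holds.

Given $(\mathcal D,\pi)$, let $f(v)\in[0,1]$ be the probability that step $k$, started from the previous release $v$, makes no call and outputs a point of $\mathcal T$. Let $Z$ be an independent standard Gaussian vector.

If the step is started from $\widehat\beta+\sigma Z$, its input is a function of the message, of $B$ and of $\mathcal F$, once $Z$ is counted among the coins. The proof of Lemma E.3 applies with an empty list of answers, and gives $\mathbb Ef(\widehat\beta+\sigma Z)\to0$.

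Since $\|\widehat\beta-\beta_t\|/\sigma\le1/n$ with probability $1-o(1)$, we also have $\mathbb Ef(\beta_t+\sigma Z)\to0$. Certification of release $t$, integrated over the level sets of $f$, now yields $\mathbb Ef(Y_t)\le\delta+o(1)$. Together with Lemma E.2,
$$
\mathbb P(\text{no call at step }k)\le\mathbb Ef(Y_t)+\mathbb P(Y_k\notin\mathcal T)\le2\delta+\zeta+o(1).
$$
Both $\zeta$ and the sequence of times were arbitrary. So this probability is at most $2\delta+o(1)$, uniformly in $k$. Summing over $k$ proves the theorem. ∎
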